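# Characterizing normality in any dimension by a partial differential equation imposed on a discrete set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henze and Visagie based a test for normality on the equation $m'(t)=t\,m(t)$ for the moment generating function. We ask at how few points this equation has to hold in order to force normality. Suppose that the $j$-th point has squared norm $4\pi j\,(1-a/\log^2 j)$ for large $j$. In every dimension, the points can be placed so as to characterize the standard normal law if and only if $a>\pi^2/8$. In dimension at least two there is a second threshold, at $\sqrt2$ times these radii. Between the two thresholds, the equation on the corresponding spheres forces spherical symmetry but not normality. We deduce which discretized versions of the test are consistent, and we obtain the same sharp threshold for determining the lognormal law by moments of non-integer order.

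*Keywords.* Moment generating function; characterization of the normal law; set of uniqueness; spherical symmetry; lognormal moment problem; weighted $L^2$-statistic

*AMS classification:* 62E10, 62H15, 30D20.

## 1 Introduction

Many tests for multivariate normality start from an equation that only the normal law satisfies, and they measure by how much the data violate it. See [2] for a survey, and [1] and [3] for recent examples. The equation is usually imposed on the whole space. It is natural to ask how much of it is needed, since the answer decides which weight measures lead to a consistent test.

We study this question for the equation of Henze and Visagie [6]. Let $X$ be a $d$-dimensional random vector whose moment generating function (MGF) $m(t)=\mathbb E\exp(t^\top X)$ is finite on $\mathbb R^d$, and write $m'$ for the gradient of $m$. The system
$$
m'(t)=t\,m(t) \tag{1.1}
$$
holds for every $t$ if and only if $X$ has the law $\mathrm N_d(0,\mathrm I_d)$. At a single point $t$, it says that $t$ is a critical point of
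$$
g(t)=e^{-\|t\|^2/2}\,m(t).
$$
We say that $X$ *solves (1.1) on* $S\subset\mathbb R^d$ if (1.1) holds for each $t\in S$. We call $S$ *characterizing* if $\mathrm N_d(0,\mathrm I_d)$ is the only law that does so.

Since $m$ is analytic, every set with an interior point is characterizing. If $d=1$, so is every set with a finite limit point. The interesting sets are those that accumulate only at infinity.

An example shows the relevant scale. Let $Z$ be standard normal in $\mathbb R^d$, with density $\varphi_d$. If $X$ has density $f\varphi_d$, then $g(t)=\mathbb Ef(Z+t)$. Take $f(x)$ proportional to $1+\cos(\|x\|^2/2-(d+2)\pi/8)$. The characteristic function of the noncentral chi-square law gives
$$
g(t)\ \propto\ 1+2^{-d/4}e^{-\|t\|^2/4}\cos\frac{\|t\|^2-\pi}{4},\qquad
g'(t)\ \propto\ t\,e^{-\|t\|^2/4}\sin\frac{\|t\|^2}{4}.
$$
This non-normal law therefore solves (1.1) on each of the spheres of radius $\sqrt{4\pi j}$, $j\ge1$, although the gaps between them tend to zero.

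The example turns out to be extremal to first order, but not to second order. For a nondecreasing sequence of positive numbers $r_j\to\infty$, define $a_j$ by
$$
r_j^2=4\pi j\Big(1-\frac{a_j}{\log^2j}\Big),\qquad j\ge2. \tag{1.2}
$$
We call $(r_j)$

- *thick* if $\liminf_{j\to\infty}a_j>\pi^2/8$;
- *thin* if $a_j\le\pi^2/8+C/\log j$ for some constant $C$ and all $j\ge2$.

Both conditions are one-sided, and neither restricts the spacing of the $r_j$. They are preserved when the indices are shifted by $O(\log j)$. Moreover, if $(r_j/\sqrt2)$ is thick or thin, then so is the *doubled* sequence $r_1,r_1,r_2,r_2,\ldots$ We shall see that, in any dimension, one point for each radius of a thick sequence suffices to characterize normality. For a thin sequence, even the full spheres do not suffice.

The closest earlier results come from the moment problem and from function theory. Stieltjes [12] and Heyde [7] showed that the values of $m$ at the integers do not determine the normal law. Sets of square-root density occur in Fourier interpolation [11] and in phase retrieval [5]. For functions of prescribed growth, the leading constant $4\pi$ in (1.2) is known. The uniqueness side corresponds to Carlson's theorem and its extension by Fuchs [4]. The existence side corresponds to Khabibullin's sharp bound [9] for the type of an entire function vanishing on a sequence of given upper density.

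These results do not distinguish between different constant values of $a_j$. For Fuchs's criterion, the reason is that $\sum 1/(j\log^2j)$ converges. To our knowledge, the threshold $\pi^2/8$ is new even for entire functions of prescribed growth (Remark 2.3). In the present problem no growth bound is given, and one has to be extracted from the equation.

Section 2 treats the case $d=1$ and the lognormal moment problem, and Section 3 treats arbitrary $d$. The second threshold is the subject of Section 4. Section 5 draws the consequences for testing, and Section 6 concludes. The auxiliary propositions are proved in Section 7. Throughout, $C$ is a positive constant that may change from line to line.

## 2 The univariate case

Our counterexamples have a common form, which we describe for general $d$. Let $\psi\not\equiv0$ be a bounded continuous function on $\mathbb R^d$, and put $\Psi(t)=\mathbb E\psi(Z+t)$. We call $\psi$ *invisible on $S$* if
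$$
\Psi'=0\ \text{ on } S\qquad\text{and}\qquad \Psi(t)=O(\|t\|^3)\ \text{ as } t\to0.
$$
In that case, for $0\le\varepsilon\le1/\sup|\psi|$, let $X_\varepsilon$ have the density
$$
(1+\varepsilon\psi)\,\varphi_d. \tag{2.1}
$$
For this law $g=1+\varepsilon\Psi$. Hence $X_\varepsilon$ has mean $0$ and covariance matrix $\mathrm I_d$, and it solves (1.1) on $S$. It is not normal if $\varepsilon>0$. Thus $S$ fails to be characterizing even among standardized laws whose density relative to $\varphi_d$ is uniformly close to $1$.

**Theorem 2.1.** *Let $d=1$.*

*(a) Let $(r_j)$ be strictly increasing and thick. If $m(t)<\infty$ for $t>0$, and $m'(r_j)=r_jm(r_j)$ for every $j$, then $X$ is standard normal.*

*(b) If $(r_j^+)$ and $(r_j^-)$ are thin, there is a function that is invisible on $\{0\}\cup\{r_j^+:j\ge1\}\cup\{-r_j^-:j\ge1\}$.*

So one half-line suffices, and two thin half-lines do not help each other.

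**Proof.** (a) The idea is that a gap in $(r_j)$ allows $m$ to grow, but by thickness such a gap must be preceded by a surplus of points. Proposition 7.1 shows that the surplus outweighs the growth.

Let $K(s)$ be the smallest $r_j$ that exceeds $s$, and put $I(x)=\int_0^xK(s)\,ds$. The function $\log m$ is convex, and its derivative at $r_j$ equals $r_j$. Since $m(0+)=1$, it follows that
$$
m'(x)\le K(x)\,m(x),\qquad m(x)\le e^{I(x)},\qquad x>0. \tag{2.2}
$$
The MGF extends holomorphically to the half-plane $\operatorname{Re}z>0$. For $x=\operatorname{Re}z\ge1$ we have $|m(z)|\le m(x)$ and
$$
|m'(z)|\le\mathbb E\big[|X|e^{xX}\big]=m'(x)+2\,\mathbb E\big[X^-e^{-xX^-}\big]\le K(x)m(x)+1 .
$$
Hence $h(z)=m'(z)-zm(z)$ satisfies the assumptions of Proposition 7.1, and $h\equiv0$. This gives $m(z)=e^{z^2/2}$ for $\operatorname{Re}z>0$, and by continuity also on the imaginary axis.

(b) Take $F$ from Proposition 7.3(b) with $k=3$. Proposition 7.4 yields a continuous integrable function $\psi_0$ with $\mathbb E\psi_0(Z+t)=e^{-t^2/4}F(t)$. Let $\psi$ be the primitive of $\psi_0$ that satisfies $\mathbb E\psi(Z)=0$. Then $\psi$ is bounded, $\Psi(0)=0$, and $\Psi'(t)=e^{-t^2/4}F(t)$. So $\psi$ is invisible on the given set. ∎

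The theorem also tells us how many moments the lognormal law needs.

**Corollary 2.2.** *Let $(r_j)$ be strictly increasing, and consider positive random variables $Y$ with*
$$
\mathbb E\,Y^{r_j}=e^{r_j^2/2},\qquad j\ge1 .
$$
*If $(r_j)$ is thick, then $\log Y$ must be standard normal. If $(r_j)$ is thin, infinitely many laws have these moments.*

**Proof.** Put $X=\log Y$, so that $g(r_j)=1$ for all $j$. By Rolle's theorem, $g'$ has a zero in each interval $(r_j,r_{j+1})$. If $(r_j)$ is thick, these zeros form a thick sequence, and Theorem 2.1(a) applies.

If $(r_j)$ is thin, take $F$ from Proposition 7.3(a) with $w_j=r_j^2$ and $k=2$. Proposition 7.4, applied to $F(z^2)$, gives a bounded $\psi\not\equiv0$ with $\Psi(t)=e^{-t^2/4}F(t^2)$. Since $\Psi$ vanishes at $0$ and at each $r_j$, every density (2.1) satisfies $g(r_j)=1$ for all $j$. ∎

**Remark 2.3.** Let $\mathcal F$ be the Fock space of entire functions $f$ such that $|f(z)|^2e^{-|z|^2/2}$ is integrable over $\mathbb C$. Suppose $(|z_j|)$ is thin. By Proposition 7.3(a), some nonzero function $f(z)=F(z^2)$ in $\mathcal F$ vanishes at every $z_j$, whatever the arguments of the $z_j$.

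In contrast, no nonzero $f\in\mathcal F$ vanishes on a thick sequence of distinct positive numbers. Indeed, $|f(z)|\le Ce^{|z|^2/4}$, so Proposition 7.1 applies to $e^{z^2/4}f(z)$. Hence $\pi^2/8$ is also the sharp second-order constant in the condition on moduli that guarantees a sequence to lie in a zero set of $\mathcal F$.

## 3 The multivariate case

From now on $(r_j)$ is strictly increasing. We consider the union of spheres and the grid
$$
\mathcal S=\bigcup_{j\ge1}\{t\in\mathbb R^d:\|t\|=r_j\},\qquad \mathcal G=\{0,\pm r_1,\pm r_2,\ldots\}^d .
$$

**Theorem 3.1.** *Let $d\ge1$.*

*(a) If $(r_j)$ is thick, there are unit vectors $u_j$ such that $\{r_ju_j:j\ge1\}$ is characterizing. The grid $\mathcal G$ is characterizing as well.*

*(b) If $(r_j)$ is thin, there is a function $\psi$ that is invisible on $\mathcal S$ and for which the laws (2.1) are spherically symmetric. There is also a function that is invisible on $\mathcal G$.*

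**Corollary 3.2.** *Suppose $r_j^2=4\pi j(1-a/\log^2j)$ for all large $j$. For every $d$, the following are equivalent:*

1. *$a>\pi^2/8$;*
2. *$\mathcal S$ is characterizing;*
3. *$\mathcal G$ is characterizing;*
4. *some set consisting of one point from each sphere of $\mathcal S$ is characterizing.*

**Proof of Theorem 3.1.** (a) Choose unit vectors $v_1,v_2,\ldots$ such that every unit vector is the limit of a subsequence. With $l(k)$ from Proposition 7.5, put $k_1=1$ and $k_{i+1}=l(k_i)+1$. Let $u_j=v_i$ for $k_i\le j<k_{i+1}$.

Suppose $X$ solves (1.1) at every $r_ju_j$. Then $v_i^\top X$ solves the univariate equation at $r_j$ for $k_i\le j\le l(k_i)$. For large $i$, its second moment is at most $k_i$, and Proposition 7.5 gives
$$
\max_{1\le s\le2}\big|m(sv_i)-e^{s^2/2}\big|\le1/k_i .
$$
By continuity, $m(t)=e^{\|t\|^2/2}$ for $1\le\|t\|\le2$. By analyticity, this holds for all $t$.

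Next, suppose $X$ solves (1.1) on $\mathcal G=G^d$, where $G=\{0,\pm r_1,\ldots\}$. Let $e_i$ be a coordinate vector, and let $t$ be orthogonal to $e_i$. Then $s\mapsto m(t+se_i)/m(t)$ is a univariate MGF, and its product with $e^{-s^2/2}$ is $g(t+se_i)/g(t)$.

By Theorem 2.1(a), $g$ is constant on every axis-parallel line that meets $\mathcal G$. Hence $g=1$ on $\mathcal G$. If $g=1$ on $\mathbb R^{i-1}\times G^{d-i+1}$, then Corollary 2.2, applied along lines in direction $e_i$, shows that $g=1$ on $\mathbb R^{i}\times G^{d-i}$. By induction, $g\equiv1$.

(b) The function $B_k(r)=(4k+r)^{-k}e^{r/4}$ is increasing on $[0,\infty)$. Proposition 7.3(a), with $w_j=r_j^2$ and $k=d+3$, gives an entire function $F$ with $|F(w)|\le CB_k(|w|)$. Put
$$
\widetilde F(w)=-\int_0^\infty e^{-s/4}F(w+s)\,ds .
$$
This function is entire and real on $\mathbb R$, and
$$
|\widetilde F(w)|\le C\int_0^\infty e^{-s/4}B_k(|w|+s)\,ds\le CB_{k-1}(|w|).
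$$
Since $|z^\top z|\le\|z\|^2$ for $z\in\mathbb C^d$, Proposition 7.4 applies to $\widetilde F(z^\top z)$. It gives a bounded continuous $\psi_0$ with
$$
\mathbb E\psi_0(Z+t)=e^{-\|t\|^2/4}\widetilde F(\|t\|^2)=-\int_{\|t\|^2}^\infty e^{-s/4}F(s)\,ds .
$$
For $\psi=\psi_0-\widetilde F(0)$ we obtain
$$
\Psi(t)=\int_0^{\|t\|^2}e^{-s/4}F(s)\,ds .
$$
As $F$ vanishes at $0$ and at each $r_j^2$, the function $\psi$ is invisible on $\mathcal S$. The laws (2.1) have a radial MGF, so they are spherically symmetric.

For the grid, take the function of Theorem 2.1(b) with $r_j^\pm=r_j$, and apply it to the first coordinate. ∎

**Remark 3.3.** In the setting of Corollary 3.2, the number of grid points in the ball of radius $R$ is of order $R^{2d}$. The set in statement 4 has only $(1+o(1))R^2/(4\pi)$ points there. By Theorem 3.1(b), a set with at most $R^2/(4\pi)$ points in this ball for all large $R$ is never characterizing. Thus the number of points required does not depend on the dimension.

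## 4 A second threshold: spherical symmetry

For $d\ge2$, the system (1.1) on a sphere has a radial part and a tangential part. Together they continue to restrict the law after the spheres have become too sparse to force normality.

**Theorem 4.1.** *Let $d\ge2$.*

*(a) If $(r_j/\sqrt2)$ is thick, every $X$ that solves (1.1) on $\mathcal S$ is spherically symmetric.*

*(b) If $(r_j/\sqrt2)$ is thin, there is a function $\psi$ that is invisible on $\mathcal S$ and for which the laws (2.1) with $\varepsilon>0$ are not spherically symmetric.*

**Proof.** (a) The spheres are connected, and $g'$ vanishes on them. Hence $g$, and therefore $m$, is constant on each sphere. For unit vectors $u$ and $v$, consider the entire function
$$
h(z)=m(zu)-m(zv).
$$
We have $h(r_j)=0$, and (1.1) gives $h'(r_j)=r_jh(r_j)=0$. So $h$ vanishes, with multiplicities, on the doubled sequence, which is thick.

Both $u^\top X$ and $v^\top X$ satisfy (2.2), and doubling does not change the function $K$. Hence $|h(z)|\le2e^{I(\operatorname{Re}z)}$ for $\operatorname{Re}z>0$. Proposition 7.1 yields $h\equiv0$, so $m$ is radial.

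(b) Apply Proposition 7.3(a), with $k=d+3$, to the squares of the doubled sequence. The resulting $F$ has a zero of order at least two at each $r_j^2$. As in the proof of Theorem 3.1(b), Proposition 7.4 applies to $z_1F(z^\top z)$. It gives a function $\psi$ with
$$
\Psi(t)=t_1\,e^{-\|t\|^2/4}F(\|t\|^2).
$$
The gradient of $\Psi$ vanishes on $\mathcal S$, and $\Psi(t)=O(\|t\|^3)$. Since $\Psi$ is odd and not identically zero, $1+\varepsilon\Psi$ is not radial. ∎

Table 1 summarizes Theorems 3.1 and 4.1 for the radii $r_j=c\sqrt j$.

| Range of $c$ | Laws that solve (1.1) on $\mathcal S$ |
|---|---|
| $c<\sqrt{4\pi}\approx3.545$ | only $\mathrm N_d(0,\mathrm I_d)$ |
| $\sqrt{4\pi}\le c<\sqrt{8\pi}\approx5.013$ | only spherically symmetric laws, including non-normal ones |
| $c\ge\sqrt{8\pi}$ | also laws that are not spherically symmetric |

**Table 1:** The three regimes for $r_j=c\sqrt j$ and $d\ge2$

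## 5 Consistency

Let $X_1,\ldots,X_n$, $n\ge d+1$, be independent copies of an absolutely continuous $X$ with finite MGF. Write $\overline X_n$ for the sample mean and $S_n$ for the sample covariance matrix. Let $M_n$ be the empirical MGF of the scaled residuals $S_n^{-1/2}(X_i-\overline X_n)$. The statistic of [6] is
$$
T_n=n\int\|M_n'(t)-tM_n(t)\|^2\,\mu(dt),
$$
with $\mu(dt)=e^{-\gamma\|t\|^2}dt$ and $\gamma>2$.

We replace this weight by $\mu=\sum_jq_j\sigma_j$. Here $\sigma_j$ is the uniform distribution on the sphere of radius $r_j$, and
$$
q_j>0,\qquad\sum_jq_j\,e^{\gamma r_j^2}<\infty\quad\text{for some }\gamma>2. \tag{5.1}
$$
Since $\mu$ is orthogonally invariant, $T_n$ remains affine invariant. Fix $\alpha\in(0,1)$, and reject normality if $T_n$ exceeds the $(1-\alpha)$-quantile $c_n$ of its null distribution.

**Theorem 5.1.** *(a) If $(r_j)$ is thick, the test is consistent against every non-normal $X$ as above. If $(r_j)$ is thin, then for each $\eta>0$ there is a non-normal $X$ with*
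$$
\limsup_{n\to\infty}\mathbb P(T_n>c_n)\le\alpha+\eta. \tag{5.2}
$$

*(b) Let $d\ge2$. If $(r_j/\sqrt2)$ is thick, the test is consistent against every such $X$ that is not elliptically symmetric. If $(r_j/\sqrt2)$ is thin, then for each $\eta>0$ some $X$ that is not elliptically symmetric satisfies (5.2).*

**Proof.** By Proposition 7.6, the limit null distribution of $T_n$ is that of $\|W_0\|^2$, where $W_0$ is a nonzero centred Gaussian element of a Hilbert space. Its distribution function is continuous and strictly increasing on $(0,\infty)$. Hence $c_n\to c$, where $\mathbb P(\|W_0\|^2\ge c)=\alpha$.

For the consistency statements, we may assume by affine invariance that $X$ is standardized. Elliptical symmetry then means spherical symmetry. Almost surely, the empirical MGF of $X_1,\ldots,X_n$ converges to $m$ at every rational point. By convexity, it converges locally uniformly, and so does its gradient. Since $S_n\to\mathrm I_d$ and $\overline X_n\to0$, the same is true of $M_n$. As in [6], Fatou's lemma gives
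$$
\liminf_{n\to\infty}\frac{T_n}{n}\ge\int\|m'(t)-tm(t)\|^2\,\mu(dt)\qquad\text{almost surely}.
$$
The right-hand side is positive by Theorem 3.1(a) or Theorem 4.1(a), respectively. Thus $T_n\to\infty$ almost surely.

For (5.2), take $\psi$ from Theorem 3.1(b) or Theorem 4.1(b), respectively, and let $X=X_\varepsilon$. By Proposition 7.6, the left-hand side of (5.2) is at most $\mathbb P(\|W_\varepsilon\|^2\ge c)$. This probability tends to $\alpha$ as $\varepsilon\to0$. ∎

## 6 Conclusion

In any dimension, the equation $m'(t)=tm(t)$ characterizes the standard normal law on a suitable set with about $R^2/(4\pi)$ points of norm at most $R$. The threshold is sharp in its second-order term, where the constant $\pi^2/8$ appears. For $d\ge2$, spheres at half the critical density still force spherical symmetry. The same two thresholds govern the consistency of the tests whose weight is concentrated on spheres.

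We have not decided the case of sequences that are neither thick nor thin, such as those for which $a_j$ oscillates about $\pi^2/8$. Also, the directions in Theorem 3.1(a) come from a compactness argument, and an explicit choice would be of interest.

## 7 Appendix: Technical proofs

**Proposition 7.1.** *Let $(t_j)$ be thick, with repetitions allowed. Put $K(s)=\min\{t_j:t_j>s\}$ and $I(x)=\int_0^xK(s)\,ds$. Let $h$ be holomorphic for $\operatorname{Re}z>0$ and vanish at each $t_j$ at least as often as $t_j$ is listed. If*
$$
|h(z)|\le C\big(|z|+K(x)\big)e^{I(x)}\qquad\text{for }x=\operatorname{Re}z\ge1,
$$
*then $h\equiv0$.*

**Proof.** We use Carleman's formula [13, §3.7] in the following form. Let $f$ be holomorphic in a neighbourhood of $\{\omega:\operatorname{Re}\omega\ge0,\ |\omega|\ge\lambda\}$, without zeros on the semicircle $|\omega|=\lambda$. Let $\nu_f(v)$ be the number of zeros of $f$ in the real interval $(\lambda,v]$. Dropping the nonnegative contributions of the other zeros, we have, for $R>\lambda$,
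$$
\begin{aligned}
\int_\lambda^R\nu_f(v)\Big(\frac1{v^2}+\frac1{R^2}\Big)dv\le{}&\frac1{2\pi}\int_\lambda^R\Big(\frac1{v^2}-\frac1{R^2}\Big)\log|f(iv)f(-iv)|\,dv\\
&+\frac1{\pi R}\int_{-\pi/2}^{\pi/2}\log|f(Re^{i\theta})|\cos\theta\,d\theta+A .
\end{aligned}\tag{7.1}
$$
The constant $A$ depends only on $\lambda$ and on a bound for a continuous branch of $\log f$ on the semicircle $|\omega|=\lambda$.

Suppose $h\not\equiv0$. Let $\nu(s)=\#\{j:t_j\le s\}$, so that $K(s)=t_{\nu(s)+1}$. Choose $a'>a>\pi^2/8$ such that $t_j^2\le4\pi j(1-a'/\log^2j)$ for large $j$, and put
$$
\nu_0(s)=\frac{s^2}{4\pi}\Big(1+\frac a{\log^2(s^2)}\Big),\qquad D(s)=K(s)-s>0 .
$$
For large $s$ we have $\nu_0'(s)\ge s/(2\pi)$. For large $j$ we have
$$
\nu_0(t_j)\le j\Big(1-\frac{a'}{\log^2j}\Big)\Big(1+\frac a{\log^2j}\Big)\le j-1 .
$$
Hence there is an $s_0\ge2$ such that
$$
\nu(s)\ge\nu_0(K(s))\ge\nu_0(s)+\frac{sD(s)}{2\pi},\qquad s\ge s_0. \tag{7.2}
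$$

*Step 1: $K(x)=O(x)$.* Apply (7.1) to $f(\omega)=h(1+\omega)$, with any admissible $\lambda$, and write $J=I(R+1)$. By (7.2), $\nu\ge K^2/(4\pi)$ on $[s_0,\infty)$. By the Cauchy–Schwarz inequality, the left-hand side of (7.1) is therefore at least
$$
\frac1{2\pi R^2}\int_0^{R+1}K(s)^2\,ds-C\ \ge\ \frac{J^2}{2\pi R^2(R+1)}-C .
$$
On the imaginary axis, $|f(iv)|\le C(1+|v|)$. So the right-hand side of (7.1) is at most
$$
\frac2{\pi R}\big(J+\log K(R+1)\big)+C .
$$
Since $\int_1^\infty K/I^2<\infty$, we have $K(R+1)\le J^2$ for all $R$ outside a set of finite measure. For large $R$ outside this set, we get $J^2\le C(R^2J+R^3)$, and thus $J\le CR^2$. By monotonicity, $I(x)=O(x^2)$ as $x\to\infty$. It follows that $K(x)\le I(2x)/x=O(x)$.

*Step 2: a change of variable.* Put $F(z)=e^{-z^2/4}h(z)$ and
$$
V(x)=I(x)-\frac{x^2}2=\int_0^xD(s)\,ds .
$$
Then $V$ is increasing, $V(x)=O(x^2)$ as $x\to\infty$, and
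$$
\log|F(z)|\le\frac{|z|^2}4+V(\operatorname{Re}z)+\log|z|+C,\qquad\operatorname{Re}z\ge1. \tag{7.3}
$$
For $0\le\varepsilon\le1/10$ define, with principal branches,
$$
\chi_\varepsilon(\omega)=\omega^{(1-\varepsilon)/2}(\log\omega)^{1/2}.
$$
Choose $\lambda$ so large that, for all these $\varepsilon$,

- $\operatorname{Re}\chi_\varepsilon(\omega)\ge s_0$ whenever $\operatorname{Re}\omega\ge0$ and $|\omega|\ge\lambda$;
- $0<v\chi_\varepsilon'(v)\le\frac34\chi_\varepsilon(v)$ for $v\ge\lambda$;
- $\operatorname{Re}\chi_\varepsilon(\pm iv)\le\chi_\varepsilon(2v/3)$ for $v\ge\lambda$.

The last requirement can be met because the ratio of its two sides converges, uniformly in $\varepsilon$, to $(3/2)^{(1-\varepsilon)/2}\cos((1-\varepsilon)\pi/4)<0.94$.

We also choose $\lambda$ so that $F\circ\chi_0$ has no zero on the semicircle $|\omega|=\lambda$. Then (7.1) holds for $f=F\circ\chi_\varepsilon$, with the same $A$ for all sufficiently small $\varepsilon$. From here on, $C$ does not depend on $\varepsilon$.

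Fix a small $\varepsilon>0$, and write $\chi=\chi_\varepsilon$. By (7.3), the term of (7.1) that comes from $|\omega|=R$ is at most $CR^{-\varepsilon}\log R$. Letting $R\to\infty$, we obtain
$$
\int_\lambda^\infty\nu(\chi(v))\frac{dv}{v^2}\le\frac1{4\pi}\int_\lambda^\infty|\chi(iv)|^2\frac{dv}{v^2}+\frac1\pi\int_\lambda^\infty V\big(\chi(2v/3)\big)\frac{dv}{v^2}+C. \tag{7.4}
$$
A substitution and an integration by parts show that
$$
\begin{aligned}
\frac1\pi\int_\lambda^\infty V\big(\chi(2v/3)\big)\frac{dv}{v^2}
&\le C+\frac2{3\pi}\int_\lambda^\infty D(\chi(v))\,\chi'(v)\frac{dv}v\\
&\le C+\frac1{2\pi}\int_\lambda^\infty\chi(v)D(\chi(v))\frac{dv}{v^2}.
\end{aligned}
$$
The last integral is finite by Step 1. When (7.2) is inserted into (7.4), this term appears on both sides and cancels. What remains is
$$
\int_\lambda^\infty\big(4\pi\nu_0(\chi(v))-|\chi(iv)|^2\big)\frac{dv}{v^2}\le C. \tag{7.5}
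$$

*Step 3: the contradiction.* Put $v=e^\xi$. Then $\chi(v)^2=\xi e^{(1-\varepsilon)\xi}$, so $0<\log(\chi(v)^2)\le\xi+\log\xi$. Furthermore,
$$
|\chi(iv)|^2=e^{(1-\varepsilon)\xi}\sqrt{\xi^2+\pi^2/4}\le e^{(1-\varepsilon)\xi}\Big(\xi+\frac{\pi^2}{8\xi}\Big).
$$
Thus (7.5) implies
$$
\int_{\log\lambda}^\infty e^{-\varepsilon\xi}\Big(\frac{a\,\xi}{(\xi+\log\xi)^2}-\frac{\pi^2}{8\xi}\Big)d\xi\le C .
$$
The bracket is asymptotic to $(a-\pi^2/8)/\xi$. Hence the integral tends to $+\infty$ as $\varepsilon\downarrow0$, which is a contradiction. ∎

**Proposition 7.2.** *If $(r_j)$ is thin, there are an index $j_0$ and exponents $p_j\in[3/2,2]$ such that*
$$
\sum_{j\ge j_0}\log\Big(1+\big(r/r_j^2\big)^{p_j}\Big)\le\frac r4\qquad\text{for all }r\ge0 .
$$

**Proof.** Put
$$
\delta(s)=\frac{\pi^2}{8s^2}+\frac{C_1}{s^3},\qquad b(s)=\frac1s+\frac1{s\log s},\qquad p_j=\frac2{1+b(\log j)} .
$$
By thinness, we can choose $C_1>0$ and $j_0$ so that $r_j^2\ge4\pi j\,e^{-\delta(\log j)}$ for $j\ge j_0$. We may also assume that $0\le b\le1/3$ and $0\le\delta\le1$ on $[\log j_0,\infty)$. A direct calculation gives
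$$
b(s)^2+2b'(s)=-\frac1{s^2}-\frac1{s^2\log^2s}. \tag{7.6}
$$

For $\tau\in\mathbb R$, $0\le b\le1/3$ and $0\le\delta\le1$, let
$$
\ell(\tau,b,\delta)=\log\Big(1+\exp\frac{2(\delta-\tau)}{1+b}\Big).
$$
This function and its partial derivatives of order at most two are bounded in modulus by $B(\tau)=C(1+\tau^2)\min(1,e^{-3\tau/2})$. For $0<\kappa<p$ we have
$$
\int_0^\infty x^{\kappa-1}\log(1+x^{-p})\,dx=\frac{\pi}{\kappa\sin(\pi\kappa/p)} .
$$
Consequently, for $\kappa$ near $1$,
$$
L(\kappa,b,\delta):=\int_{\mathbb R}e^{\kappa\tau}\ell(\tau,b,\delta)\,d\tau=\frac{\pi e^{\kappa\delta}}{\kappa\sin(\pi\kappa(1+b)/2)} .
$$
In particular,
$$
L(1,b,\delta)=\frac{\pi e^\delta}{\cos(\pi b/2)},\qquad\partial_\kappa\partial_bL(1,0,0)=\frac{\pi^3}4. \tag{7.7}
$$

Let $r=4\pi e^\sigma$ with $\sigma\to\infty$, and put
$$
\ell_\sigma(\tau)=\ell\big(\tau,b(\sigma+\tau),\delta(\sigma+\tau)\big),\qquad\tau\ge\log j_0-\sigma .
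$$
The $j$-th term of the sum is at most $\ell_\sigma(\log j-\sigma)$. The total variation of $\ell_\sigma$ is at most $C\int_{-\sigma}^\infty B=O(\sigma^3)$. Hence the sum is at most
$$
e^\sigma\int_{\log j_0-\sigma}^\infty e^\tau\ell_\sigma(\tau)\,d\tau+O(\sigma^3). \tag{7.8}
$$
For $|\tau|\le\sigma/2$, Taylor's theorem gives
$$
\ell_\sigma(\tau)=\ell\big(\tau,b(\sigma),\delta(\sigma)\big)+\tau\,b'(\sigma)\,\partial_b\ell(\tau,0,0)+O\big(\sigma^{-3}(1+\tau^2)B(\tau)\big).
$$
The integral of $(1+\tau^2)e^\tau B(\tau)$ over $|\tau|>\sigma/2$ is exponentially small in $\sigma$. By (7.7) and (7.6), the integral in (7.8) therefore equals
$$
\pi\Big(1+\delta(\sigma)+\frac{\pi^2}8\big(b(\sigma)^2+2b'(\sigma)\big)\Big)+O(\sigma^{-3})
=\pi\Big(1-\frac{\pi^2}{8\sigma^2\log^2\sigma}\Big)+O(\sigma^{-3}).
$$
Since $\pi e^\sigma=r/4$, the assertion follows for all $r$ beyond some $r_*$.

Finally, increase $j_0$, which only decreases the sum. For $r\le r_*\le r_{j_0}^2$, the sum is at most $r\sqrt{r_*}\sum_{j\ge j_0}r_j^{-3}$. This is at most $r/4$ once $j_0$ is large enough. ∎

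The inequality $\delta+\frac{\pi^2}8(b^2+2b')\le0$ behind this proof is the Riccati form of $y''+(2\delta/\pi^2)y\le0$, with $b=2y'/y$. So $\pi^2/8$ is $\pi^2/2$ times the constant $1/4$ of Kneser's oscillation criterion.

With a fixed exponent $p$, the majorant $\log(1+r^p)$ corresponds to the kernel in Petrenko's treatment of Paley's problem [10]; see also [9]. The passage from a subharmonic function to an entire one in the next proof is standard. The second-order gain comes from letting $p$ vary with $j$.

**Proposition 7.3.** *Let $k\ge1$ be an integer.*

*(a) Let $w_1,w_2,\ldots$ be complex numbers such that $(|w_j|^{1/2})$ is thin. There is an entire function $F\not\equiv0$ that vanishes at each $w_j$ at least as often as $w_j$ is listed, has a zero of order at least $k$ at $0$, and satisfies*
$$
|F(w)|\le C(1+|w|)^{-k}e^{|w|/4}.
$$

*(b) Let $(r_j^+)$ and $(r_j^-)$ be thin. There is an entire function $F\not\equiv0$ that vanishes at each $r_j^+$ and each $-r_j^-$, has a zero of order at least $k$ at $0$, and satisfies*
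$$
|F(z)|\le C(1+|z|)^{-k}e^{|z|^2/4}.
$$

*If the prescribed zeros are real, $F$ can be chosen real on $\mathbb R$.*

**Proof.** We use the Hörmander–Bombieri theorem [8, Theorem 4.4.4]. If $u$ is subharmonic on $\mathbb C$ and bounded near $0$, it provides an entire function $F_0$ with $F_0(0)=1$ and
$$
\int_{\mathbb C}|F_0(w)|^2e^{-2u(w)}(1+|w|^2)^{-3}\,dA(w)<\infty, \tag{7.9}
$$
where $dA$ is area measure.

(a) List every term whose index is a power of $2$ once more, and call the extra copies *spare*. The enlarged sequence, again denoted by $(w_j)$, still satisfies the hypothesis. Take $j_0$ and $p_j$ from Proposition 7.2.

For $3/2\le p\le2$, put $U_p(0)=0$ and
$$
U_p(w)=\begin{cases}\log|1-w^p|,&|\arg w|\le\pi/p,\\ \log(1+|w|^p),&\text{otherwise}.\end{cases}
$$
Both expressions are subharmonic in their sectors. On the rays $\arg w=\pm\pi/p$ they agree, and their angular derivatives vanish. So $U_p$ is $C^1$ across these rays and subharmonic on $\mathbb C\setminus\{0\}$. Being continuous at $0$, it is subharmonic on $\mathbb C$. Moreover,

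- $U_p(w)\le\log(1+|w|^p)$ everywhere;
- $|U_p(w)|\le2|w|^{3/2}$ for $|w|\le1/2$;
- $U_p(w)=\log|w-1|+O(1)$ near $1$.

It follows that
$$
u(w)=\sum_{j\ge j_0}U_{p_j}(w/w_j) \tag{7.10}
$$
is subharmonic, continuous away from the $w_j$, and at most $|w|/4$. Take $F_0$ from (7.9).

If a point $w^*$ occurs $q$ times among the $w_j$ with $j\ge j_0$, then $|F_0(w)|^2|w-w^*|^{-2q}$ is integrable near $w^*$. So $F_0$ has a zero of order at least $q$ there. The submean inequality on discs of radius $1$ gives $|F_0(w)|\le C(1+|w|)^3e^{|w|/4}$.

Now multiply $F_0$ by $w^k\prod_{j<j_0}(w-w_j)$. Then divide by the factors $w-w_j$ belonging to $2k+j_0+3$ spare terms with $j\ge j_0$. The resulting function has the stated properties.

(b) Let $u_\pm$ be the functions (7.10) constructed from $w_j=(r_j^\pm)^2$, again with spare terms. For $\pm\operatorname{Re}z\ge0$, put
$$
u(z)=\begin{cases}u_\pm(z^2),&\operatorname{Re}z^2\ge0,\\ \max\{u_\pm(z^2),\,-\tfrac14\operatorname{Re}z^2\},&\operatorname{Re}z^2<0.\end{cases}
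$$
If $\operatorname{Re}z^2=0$ and $z\ne0$, then every term of $u_\pm(z^2)$ is positive, because $p_j\pi/2\in[3\pi/4,\pi]$. So $u(z)=u_\pm(z^2)$ in a neighbourhood of such a point.

On the imaginary axis, both definitions give $u(z)=|z|^2/4=-\frac14\operatorname{Re}z^2$. Near each nonzero point of this axis, $u$ dominates the harmonic function $-\frac14\operatorname{Re}z^2$, so the submean inequality holds at that point. Finally, $u$ is continuous at $0$. Thus $u$ is subharmonic on $\mathbb C$, and $u(z)\le|z|^2/4$.

We now proceed as in (a). Discs of radius $1/(1+|z|)$ give $|F_0(z)|\le C(1+|z|)^4e^{|z|^2/4}$. We insert the finitely many missing zeros and divide out sufficiently many spare ones.

For the last assertion, put $F^*(z)=\overline{F(\bar z)}$, and replace $F$ by one of $F+F^*$ and $i(F-F^*)$ that is not identically zero. ∎

**Proposition 7.4.** *Let $G$ be entire on $\mathbb C^d$ and real on $\mathbb R^d$, with*
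$$
|G(z)|\le C(1+\|z\|)^{-d-2}e^{\|z\|^2/4}.
$$
*Then there is a continuous real function $\psi$ such that $|\psi(x)|\le C(1+\|x\|)^{-2}$ and*
$$
\mathbb E\psi(Z+t)=e^{-\|t\|^2/4}G(t),\qquad t\in\mathbb R^d .
$$

**Proof.** For $t,y\in\mathbb R^d$, the function $H(z)=e^{z^\top z/4}G(z)$ satisfies
$$
|H(t+iy)|\le C(1+\|t\|+\|y\|)^{-d-2}e^{\|t\|^2/2}.
$$
By Cauchy's theorem, applied to one coordinate at a time,
$$
f(x)=(2\pi)^{-d}\int_{\mathbb R^d}e^{-(t+iy)^\top x}H(t+iy)\,dy
$$
does not depend on $t$. The function $f$ is real and continuous. The choice $t=x$ gives
$$
|f(x)|\le C(1+\|x\|)^{-2}e^{-\|x\|^2/2}.
$$
Fourier inversion now yields $\int e^{t^\top x}f(x)\,dx=H(t)$. For $\psi=f/\varphi_d$, we conclude that $\mathbb E\psi(Z+t)=e^{-\|t\|^2/2}H(t)$, as claimed. ∎

**Proposition 7.5.** *Let $(r_j)$ be strictly increasing and thick. For each $k\ge1$ there is an integer $l(k)\ge k$ with the following property. If a real random variable $Y$ has a finite MGF $m_Y$, satisfies $\mathbb EY^2\le k$, and solves (1.1) at $r_k,\ldots,r_{l(k)}$, then*
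$$
\max_{1\le s\le2}\big|m_Y(s)-e^{s^2/2}\big|\le1/k .
$$

**Proof.** Otherwise, for every $l\ge k$ there is a variable $Y_l$ with $\mathbb EY_l^2\le k$ that solves (1.1) at $r_k,\ldots,r_l$ and violates the bound. Along a subsequence, $Y_l$ converges in distribution to some $Y$.

Given $s>0$, choose $j\ge k$ with $r_j\ge s$. By convexity of $\log m_{Y_l}$, we have $m_{Y_l}(s)\le e^{sr_j}$ for $l\ge j$. As $s$ is arbitrary, uniform integrability gives $m_{Y_l}(s)\to m_Y(s)<\infty$ for every $s>0$. By convexity, the functions and their derivatives converge locally uniformly on $(0,\infty)$.

So $Y$ solves (1.1) on the thick sequence $(r_j)_{j\ge k}$. By Theorem 2.1(a), $m_Y(s)=e^{s^2/2}$. Uniform convergence on $[1,2]$ now contradicts the choice of the $Y_l$. ∎

**Proposition 7.6.** *Assume (5.1), and put $\mathcal H=L^2(\mu;\mathbb R^d)$. Let $X$ have the density (2.1), where $\psi$ is zero or invisible on $\mathcal S$. Then $T_n$ converges in distribution to $\|W_\varepsilon\|^2$, where $W_\varepsilon$ is a centred Gaussian element of $\mathcal H$. Moreover, $W_0$ is not almost surely zero, and $W_\varepsilon\to W_0$ in distribution as $\varepsilon\to0$.*

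**Proof.** We extend the linearization of [6] to these laws. For $\vartheta=(A,b)\in\mathbb R^{d\times d}\times\mathbb R^d$, put
$$
\xi_\vartheta(x)(t)=e^{t^\top A(x-b)}\big(A(x-b)-t\big).
$$
With $\hat\vartheta_n=(S_n^{-1/2},\overline X_n)$, we have $T_n=\|n^{-1/2}\sum_i\xi_{\hat\vartheta_n}(X_i)\|^2_{\mathcal H}$. Let $\vartheta_0=(\mathrm I_d,0)$. Since $X$ is standardized, the delta method gives
$$
\sqrt n(\hat\vartheta_n-\vartheta_0)=\frac1{\sqrt n}\sum_{i=1}^n\rho(X_i)+o_{\mathbb P}(1),\qquad\rho(x)=\Big(-\tfrac12(xx^\top-\mathrm I_d),\,x\Big).
$$

Let $0<\delta<1/4$. In a sufficiently small neighbourhood of $\vartheta_0$, the function $\xi_\vartheta(x)(t)$ and its $\vartheta$-derivatives of order at most two are bounded in norm by
$$
B(x,t)=C\exp\big(t^\top x+\delta\|t\|^2+\delta\|x\|^2\big).
$$
The density of $X$ is at most $2\varphi_d$, so
$$
\mathbb EB(X,t)^2\le C\exp\Big(\Big(\frac2{1-4\delta}+2\delta\Big)\|t\|^2\Big).
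$$
By (5.1), this bound is $\mu$-integrable if $\delta$ is small. Taylor's theorem and the law of large numbers in $\mathcal H$ therefore give
$$
\frac1{\sqrt n}\sum_{i=1}^n\xi_{\hat\vartheta_n}(X_i)=\frac1{\sqrt n}\sum_{i=1}^n\zeta_\varepsilon(X_i)+o_{\mathbb P}(1),\qquad
\zeta_\varepsilon(x)=\xi_{\vartheta_0}(x)+\mathbb E\big[\partial_\vartheta\xi_{\vartheta_0}(X)\big]\rho(x).
$$
The summands are square integrable. They are centred, because $\mathbb E\rho(X)=0$ and $X$ solves (1.1) on $\mathcal S$. The central limit theorem in $\mathcal H$ yields the first assertion.

Both $\zeta_\varepsilon$ and the density (2.1) are affine in $\varepsilon$. So the covariance operator of $W_\varepsilon$ is a polynomial in $\varepsilon$ with trace-class coefficients. It is therefore continuous in trace norm, which implies $W_\varepsilon\to W_0$ in distribution.

Finally, for $t\ne0$, the function $x\mapsto\zeta_0(x)(t)$ differs from $e^{t^\top x}(x-t)$ by a polynomial. Hence it does not vanish identically, and $W_0$ is not almost surely zero. ∎
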